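# GBM-based Constrained Learning with an Optimal Number of Fits

Claude

*Autonomous unpublished manuscript*

## Abstract

Neyman–Pearson classification (NPC) and fair learning restrict the risk of a model on many parts of the data. Libraries for gradient boosting machines (GBMs) do not impose such restrictions, but they accept custom objectives that are sums over examples. Lin and Deng (2023) showed that repeated fits through this interface solve convex constrained problems. We determine how many fits are needed. Consider $m$ constraints, Lipschitz and $\mu$-strongly convex losses with $\mu\ge0$, an unknown convex class of bounded predictions, and tolerance $\varepsilon$. Up to logarithmic factors, the optimal deterministic number of fits is
$$\min\Big\{m,\ \frac1\varepsilon,\ \Big(\frac{m}{\mu\varepsilon}\Big)^{1/3}\Big\}.$$
The second term is attained by a reweighted Bregman proximal method that is insensitive to class imbalance. The third is attained by a level method that improves the usual accelerated exponent from $1/2$ to $1/3$. The lower bound allows exact minimization of arbitrary convex per-example objectives, and its proof uses necklace splitting.

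## 1 Introduction

A model with low average loss may still miss most cases of a rare disease, or concentrate its mistakes on one demographic group. Constrained learning addresses this by bounding the risk on each class or group. For tabular data, one would like to enforce these bounds while keeping a mature trainer such as XGBoost (Chen and Guestrin, 2016) or LightGBM (Ke et al., 2017). The trainer is then called repeatedly, and the main cost is the number of calls, which we refer to as *fits*.

**NPC.** Here the errors on selected classes must stay below prescribed levels. Rigollet and Tong (2011) studied convex surrogates for the binary problem. Tian and Feng (2021) connected the multi-class problem to cost-sensitive learning by duality. The constrained classes are often very small, so the number of fits should not depend on their size.

**Fair machine learning.** Reduction methods alternate between choosing group weights and training with them (Agarwal et al., 2018; Cotter et al., 2019; Diana et al., 2021). Multiplicative weights meets $m$ constraints to tolerance $\varepsilon$ after $O(\varepsilon^{-2}\log m)$ fits. Cutting-plane reductions depend only logarithmically on $1/\varepsilon$, but polynomially on $m$ (see Narasimhan et al., 2024).

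Lin and Deng (2023) observed that a GBM library offers more than weights. A proximal term measured between predictions is a sum over examples, so it can be passed as a custom objective. Their method, ABPP, uses $O(1/\varepsilon)$ fits, or $O(1/\sqrt\varepsilon)$ under strong convexity. The constants involve a Lagrange multiplier and a Lipschitz constant of the constraint map. For disjoint groups, the latter can be of order $\sqrt{n/n_{\min}}\ge\sqrt m$, where $n$ is the sample size and $n_{\min}$ is the size of the smallest group. Even for balanced groups, the standard analysis therefore gives $\sqrt m/\varepsilon$ and $\sqrt{m/(\mu\varepsilon)}$.

This leaves the power of the interface undetermined. A custom objective can contain barriers, caps, and a different metric for every example. If each constraint concerns a single example, one fit suffices. We ask how many are needed for constraints on averages.

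**Contributions.**

1. We give the Reweighted Bregman Primal-dual Proximal point method (RBPP). It needs $O(\varepsilon^{-1}\log m)$ fits for convex Lipschitz losses, regardless of the sizes and overlaps of the groups.

2. We give the Accelerated Barrier Level method (ABL). It needs $\tilde O((m/\mu\varepsilon)^{1/3})$ fits for $\mu$-strongly convex losses, and it changes only the weights of the losses. Neither method requires a constraint qualification.

3. We prove that RBPP, ABL and the classical center-of-gravity method together are optimal, up to logarithmic factors, in every regime of $(m,\mu,\varepsilon)$. The lower bound covers all deterministic algorithms and all convex custom objectives.

## 2 Background and preliminaries

We write $[m]=\{1,\dots,m\}$, $\Delta_m$ for the probability simplex, and $\mathbb B$ for the Euclidean unit ball of $\mathbb R^J$. The notation $\tilde O$ hides logarithmic factors. Throughout, $m\ge2$, $0<\varepsilon\le1/2$ and $0\le\mu\le1/2$.

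A model is identified with its predictions $z=(z_1,\dots,z_n)\in\mathbb B^n$ on the training examples. The model class is a compact convex set $\mathcal Z\subseteq\mathbb B^n$, known only to the trainer. For a GBM, one may take the rescaled predictions of all ensembles with bounded total weight.

**Definition 1 (Fit).** A *fit* receives convex functions $\phi_1,\dots,\phi_n:\mathbb R^J\to\mathbb R$ and returns a minimizer of $\Phi(z)=\sum_i\phi_i(z_i)$ over $\mathcal Z$.

**Definition 2 (Risk constraints).** For $j\in[m]$, let
$$g_j(z)=\sum_{i=1}^nP_{ji}\,\ell_{ji}(z_i)-\alpha_j,$$
where $P_j\in\Delta_n$ and each convex loss $\ell_{ji}$ is $1$-Lipschitz and $\mu$-strongly convex on $\mathbb B$. A model $z\in\mathcal Z$ is *$\varepsilon$-feasible* if $\max_jg_j(z)\le\varepsilon$, and *feasible* if $\max_jg_j(z)\le0$. A *weighted fit* is a fit with objective $\langle y,g(z)\rangle$ for some $y\in\Delta_m$.

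**Definition 3 (Fit complexity).** $N(m,\mu,\varepsilon)$ is the least number of fits with which a deterministic algorithm, given the constraints, outputs an $\varepsilon$-feasible model whenever a feasible model exists. The guarantee must hold for all $n$, $J$ and $\mathcal Z$, whichever minimizers are returned. $N_{\rm w}(m,\mu,\varepsilon)$ is the same quantity for weighted fits only.

We use the semi-inner products $\langle u,v\rangle_j=\sum_iP_{ji}\langle u_i,v_i\rangle$ and their seminorms $\|\cdot\|_j$. On $\mathbb B^n$,
$$\|z\|_j\le1,\qquad |g_j(z)-g_j(z')|\le\|z-z'\|_j\le2 .\tag{2.1}$$
A constraint that is negative on all of $\mathbb B^n$ can be shifted until its maximum is zero. For feasible problems we may thus assume $|g_j|\le2$.

Feasibility also captures optimization. To minimize a risk $f$ under the constraints, add the constraint $f(z)\le v$ and bisect on $v$. A run that fails within its budget proves $v<f^*$. Hence $O(\log(1/\varepsilon))$ runs give an $\varepsilon$-feasible model with $f\le f^*+2\varepsilon$.

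## 3 The Reweighted Bregman Primal-dual Proximal Point Method

Like ABPP, the first method alternates an extrapolated dual step with one proximal fit. Let $q(z)=(\|z\|_j^2)_{j\in[m]}$.

**Why reweight the proximal term?** A fixed metric must protect all groups at once, which costs a factor of at least $\sqrt m$ in the usual analysis. RBPP protects each group in proportion to its current multiplier. A changing metric normally prevents the error terms from telescoping. We repair this by rescaling the proximal center and subtracting $q$ in the dual step. This coupling of an entropy with a weighted quadratic comes from Sherman (2017).

**Algorithm 1 (RBPP).** Set $z_{-1}=z_0=0$, $y_0=(1/m,\dots,1/m)$ and $\eta=1/44$. For $k=0,\dots,K-1$:

1. Set $e_k=(g-q)(z_k)-(g-q)(z_{k-1})$.
2. Choose $y_{k+1}\in\Delta_m$ with $y_{k+1,j}\propto y_{k,j}\exp\big(\eta(g_j(z_k)+e_{k,j})\big)$.
3. With one fit, compute
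$$z_{k+1}\in\arg\min_{z\in\mathcal Z}\ \sum_jy_{k+1,j}\Big(g_j(z)+\Big\|z-\frac{y_{k,j}}{y_{k+1,j}}z_k\Big\|_j^2\Big).$$

Output $\hat z=\frac1K\sum_{k=1}^Kz_k$.

All proofs are in the appendix.

**Theorem 1.** *If a feasible model exists, the output of RBPP satisfies*
$$\max_jg_j(\hat z)\le\frac{44\ln m+7}{K}.$$

**Remark 1.** If each fit has objective error at most $\nu\le4$, the bound increases by at most $4\sqrt\nu$. Indeed, comparing $z_{k+1}$ with $z_{k+1}+\frac{\sqrt\nu}2(u-z_{k+1})$ gives (C.1) with this extra term.

## 4 The Accelerated Barrier Level Method

Assume now that $\mu>0$. The second method uses only weighted fits. After each fit it stores the loss vector $h=g(z)$ and applies the following *stopping test*. If some convex combination of the stored vectors has all coordinates at most $\varepsilon$, it outputs the same combination of the fitted models. This test is a linear program, and the output is $\varepsilon$-feasible by convexity.

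While the test fails, the method maintains the *localizer*
$$V=\{y\in\Delta_m:\ \langle y,h\rangle\ge\varepsilon/2\ \text{ for every stored }h\}.$$
Put $\gamma=2\sqrt{\ln(2m)}$ and $\kappa=2\gamma\sqrt{2/m}$. For a positive vector $w\in\Delta_m$, define $|\delta|_w^2=\sum_j\delta_j^2/w_j$ and the center
$$c_w(V)=\mathbb E_{\zeta\sim\mathcal N(0,I_m)}\ \arg\max_{y\in V}\Big\{\sum_j\frac{\zeta_jy_j}{\sqrt{w_j}}+\kappa\sum_j\ln y_j\Big\}.\tag{4.1}$$
Computing this center requires no fit. Let $M\ge2$ be the least integer such that
$$8R^2\le\mu\varepsilon M^3,\qquad\text{where }R=4\gamma\sqrt{2m\ln(4M)}\,\big(1+\ln(8/\varepsilon)\big).$$

**Why a cube root?** An accelerated step of size $1/M$ incurs an error proportional to the squared movement of the center. Gaussian averaging bounds the total movement by $R=\tilde O(\sqrt m)$. A typical step therefore moves by about $R/M$, and the accumulated error is $\tilde O(m/(\mu M^3))$.

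The difficulty is that the dual function is smooth only in a local norm, which blows up when a weight is small. Bounding all weights below by $\varepsilon/m$ would lose a factor $\varepsilon^{-1/3}$. The barrier in (4.1) avoids this loss: it lets a weight become small only when the entire localizer is thin in that coordinate.

**Algorithm 2 (ABL).** Set $\bar y=(1/m,\dots,1/m)$ and $V=\Delta_m$. Run phases until the stopping test succeeds. A phase sets $w=\bar y$ and $v=c_w(V)$, and repeats the following iteration until $M$ iterations have been accepted.

1. Make a weighted fit at $(1-\frac1M)\bar y+\frac1Mv$. Apply the stopping test and update $V$.
2. Set $v^+=c_w(V)$. If $|v^+-v|_w\le R/M$, accept the iteration and set $\bar y\leftarrow(1-\frac1M)\bar y+\frac1Mv^+$.
3. Set $v\leftarrow v^+$.

**Theorem 2.** *If a feasible model exists, ABL outputs an $\varepsilon$-feasible model after at most*
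$$2M\big(1+\ln(12/\varepsilon)\big)=O\Big(\Big(\frac m{\mu\varepsilon}\Big)^{1/3}\ln^{7/3}\frac m{\mu\varepsilon}\Big)$$
*weighted fits.*

## 5 The Lower Bound for Custom Objectives

The two methods use only the given losses and quadratic terms. The next result shows that no other convex objective is substantially more useful.

**Theorem 3.** *There is an absolute constant $c_0>0$ such that*
$$N(m,\mu,\varepsilon)\ge c_0\min\Big\{m,\ \frac1\varepsilon,\ \Big(\frac{m}{(\mu+\varepsilon)\,\varepsilon\ln m}\Big)^{1/3}\Big\}.$$
*This holds already for scalar predictions, disjoint groups of equal size, $n\le12m^3$, and the losses $s\mapsto\pm s/2+\mu s^2/2$.*

**Why is separability a limitation?** Compare a displacement concentrated on one unknown group with similar displacements scattered over all groups. The first violates a constraint, while the second can have mean zero on every group. A sum over examples cannot charge much more for the first kind on average. The trainer can therefore keep returning models of the first kind while a feasible model of the second kind stays hidden.

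Turning this into an exact statement is delicate, since the $\phi_i$ may have kinks and wildly different scales. We scatter the displacement by a necklace-splitting theorem, which replaces concentration estimates with exact equalities.

**Corollary 1 (Optimal number of fits).** *Let $L=\ln(m/\varepsilon)$ and*
$$N_*=\min\{m,\ 1/\varepsilon,\ (m/\mu\varepsilon)^{1/3}\},$$
*where the last term is infinite if $\mu=0$. For absolute constants $c_1,c_2>0$,*
$$c_1L^{-1/3}N_*\le N(m,\mu,\varepsilon)\le c_2L^{7/3}N_* .$$

**Corollary 2 (Weights and custom objectives).**

(a) *If $\mu>0$, then $N_{\rm w}=\tilde O(\min\{m,\,1/(\mu\varepsilon),\,(m/\mu\varepsilon)^{1/3}\})$. For constant $\mu$, weighted fits are therefore optimal up to logarithmic factors.*

(b) *If $\mu=0$, then $N_{\rm w}=\Omega(\min\{m,\varepsilon^{-2}\})$, whereas $N=\tilde\Theta(\min\{m,\varepsilon^{-1}\})$.*

The lower bound on $N_{\rm w}$ in (b) is classical and is included for comparison.

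**Remark 2.** The hard instances do not rely on large multipliers. They contain a model $x$ with $g_j(x)\le-\varepsilon$ for all $j$ and $f(x)\le\varepsilon$, where $f(z)=\frac\mu{2n}\sum_iz_i^2\ge0$. The problem of minimizing $f$ under the constraints thus has optimal multipliers of $\ell_1$-norm at most $1$.

## 6 RBPP and ABL for Supervised Learning

**Error-rate constraints.** Let $\mathcal Z$ be the convex hull of the one-hot predictions of a family of classifiers, such as trees. Each model is then a randomized classifier. If $b_i$ is the label of example $i$, the error rate on class or group $j$ is
$$\mathrm{err}_j(z)=\sum_iP_{ji}(1-z_{i,b_i}).$$
The NPC constraints $\mathrm{err}_j\le\alpha_j$ satisfy Definition 2 with $\mu=0$. So do the fairness constraints $\mathrm{err}_j-\mathrm{err}_l\le\alpha_{jl}$, after division by two and with weights $(P_j+P_l)/2$.

RBPP meets these empirical constraints with $O(\varepsilon^{-1}\log m)$ fits, and bisection gives a globally near-optimal model. Each fit here trains an ensemble over the convex hull, whereas a call in a weight-based reduction trains one classifier.

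**Cross-entropy constraints.** ABL uses the losses only through convexity, boundedness and inequality (B.1). These also hold for the multi-class cross-entropy $\ell$, provided $\ell\le U$ on the class.

To verify this, move the scores of one example along a segment with direction $v$. Let $p$ be the softmax vector and $b$ the label. Then
$$\ell''=\mathrm{Var}_p(v)\ge p_b\,(v_b-\mathbb E_pv)^2\ge e^{-U}(\ell')^2,$$
so $\exp(-e^{-U}\ell)$ is concave on the segment. Write $\delta=\ell(1)-\ell(0)$. The tangent inequality and the bound $e^{-s}\ge1-s+s^2/3$ for $s\le1$ give
$$\delta-\ell'(0)\ge e^{-U}\delta^2/3.$$
Sum this over examples, and use first-order optimality and Jensen's inequality. This proves (B.1) for the loss $\ell/U$ with $\mu=\frac23Ue^{-U}$. Hence ABL solves the cross-entropy NPC formulation of Lin and Deng (2023) with $\tilde O((me^U/\varepsilon)^{1/3})$ fits, using the built-in loss and sample weights.

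## 7 Conclusion

We have determined, up to logarithmic factors, the deterministic number of fits needed for convex constrained learning through a custom-objective interface. A proximal term can reduce this number quadratically for linear losses. For losses with constant curvature, weights alone are optimal, and they attain a cube-root rate.

The results count fits, not trees or running time. In particular, we have not analyzed the numerical approximation of (4.1). The exact logarithmic factors and the complexity of randomized algorithms remain open.

## A Additional Literature Review

**Primal-dual methods.** The extrapolation in RBPP follows Hamedani and Aybat (2021) and Lin and Deng (2023). Its geometry adapts Sherman's area-convex regularizer (see also Cohen et al., 2021) to nonsmooth risks over an unknown class, with one fit per iteration.

**Level methods and stable centers.** The accelerated level recursion is due to Lan (2015). The movement estimate in Lemma 3 adapts the Steiner-point argument of Bubeck et al. (2020). Guzmán (2015) asked whether an $\ell_1$ domain permits faster rates under Euclidean regularity. Bullins et al. (2026) obtain such rates for Lipschitz problems, and Martínez-Rubio and Guzmán (2026) do so through stable centers of level sets. We claim no novelty for pairing such centers with a level method. The additional ingredient in ABL is the barrier, which maintains a suitable local norm from phase to phase.

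Cube-root dependence on the number of constraints also occurs in reweighted least squares (Christiano et al., 2011; Ene and Vladu, 2019). Those results concern individual residuals over affine spaces and have a larger power of $1/\varepsilon$.

**Lower bounds.** Resisting oracles go back to Nemirovski and Yudin (1983). Woodworth and Srebro (2016) treat Euclidean proximal oracles, and Ouyang and Xu (2021) treat first-order methods for saddle problems. Dragomir et al. (2022) rule out acceleration for general relatively smooth problems. To our recollection, Aguirre and Ostrovskii (2026) do so for the entropy when the dimension is at least quadratic in the iteration count. These oracle models do not allow an arbitrary separable objective.

## B Auxiliary Lemmas

Let $d(y)=\min_{z\in\mathcal Z}\langle y,g(z)\rangle$. If a feasible model exists, then $-2\le d\le0$ on $\Delta_m$.

**Lemma 1.** *While the stopping test fails, $V$ contains $(1-\frac\varepsilon8)y^\sharp+\frac\varepsilon8\Delta_m$ for some $y^\sharp\in\Delta_m$. In particular, it contains a point with all coordinates at least $\varepsilon/(8m)$.*

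*Proof.* By the minimax theorem, some $y^\sharp\in\Delta_m$ has $\langle y^\sharp,h\rangle>\varepsilon$ for all stored $h$. Since $\|h\|_\infty\le2$, the stated mixing changes each inner product by at most $\varepsilon/2$. ∎

**Lemma 2.** *Let $\mu>0$, and let $h$ be the loss vector of a weighted fit at $y$. For $z'\in\mathcal Z$ and $\delta=g(z')-h$,*
$$\langle y,\delta\rangle\ge\frac\mu2\sum_jy_j\delta_j^2.\tag{B.1}$$
*If $y$ is positive, then for all $y'\in\Delta_m$,*
$$d(y')\ge\langle y',h\rangle-\frac1{2\mu}|y'-y|_y^2.\tag{B.2}$$

*Proof.* Let $z$ be the fitted model. Strong convexity and minimality give $\langle y,\delta\rangle\ge\frac\mu2\sum_jy_j\|z'-z\|_j^2$, and (2.1) yields (B.1). Now let $z'$ attain $d(y')$. Then
$$d(y')-\langle y',h\rangle=\langle y',\delta\rangle\ge\sum_j\Big((y_j'-y_j)\delta_j+\frac\mu2y_j\delta_j^2\Big).$$
Minimizing each summand over $\delta_j$ proves (B.2). ∎

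We say that a positive $w\in\Delta_m$ *dominates* $V$ if $\sum_jy_j/w_j\le2m$ for all $y\in V$. The dominating vectors form a convex set, which grows as $V$ shrinks.

**Lemma 3.** *Let $V_0\supseteq\dots\supseteq V_k$ be compact convex subsets of $\Delta_m$, with $k\le2M$. Suppose that $w$ dominates $V_0$ and that $V_k$ contains a point with all coordinates at least $\varepsilon/(8m)$. Put $v_t=c_w(V_t)$. Then $v_t$ lies in $V_t$ and dominates it, and*
$$\sum_{t<k}|v_{t+1}-v_t|_w\le R.$$

*Proof.* If $X_1,\dots,X_s$ are standard normal variables, possibly dependent, then $\mathbb Ee^{X_i^2/4}=\sqrt2$ and Jensen's inequality give
$$\mathbb E\max_iX_i^2\le4\ln(2s).\tag{B.3}$$
In particular, $\mathbb E\|\zeta\|_\infty^2\le\gamma^2$. By Cauchy–Schwarz and domination, every $y\in V_0$ satisfies
$$\sum_jy_j/\sqrt{w_j}\le\sqrt{2m}.\tag{B.4}$$

Let $H_t(\zeta)$ be the maximum in (4.1) over $V_t$. Its maximizer $\hat y(\zeta)$ is unique and positive, and $v_t=\mathbb E\hat y\in V_t$. For $y\in V_t$, first-order optimality and (B.4) give
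$$\kappa\Big(\sum_j\frac{y_j}{\hat y_j}-m\Big)\le\sum_j\frac{\zeta_j(\hat y_j-y_j)}{\sqrt{w_j}}\le2\sqrt{2m}\,\|\zeta\|_\infty .$$
Take expectations, and use $1/\mathbb E\hat y_j\le\mathbb E(1/\hat y_j)$ and $\kappa m=2\gamma\sqrt{2m}$. This shows that $v_t$ dominates $V_t$.

The function $H_t$ is Lipschitz, with $\partial_jH_t=\hat y_j/\sqrt{w_j}$. Gaussian integration by parts gives $v_{t,j}/\sqrt{w_j}=\mathbb E[\zeta_jH_t]$. Hence there are deterministic unit vectors $\theta_t$ with
$$|v_t-v_{t+1}|_w=\mathbb E\big[\langle\theta_t,\zeta\rangle(H_t-H_{t+1})\big].$$
Since $H_t\ge H_{t+1}$, the total movement is at most $\mathbb E[\max_t|\langle\theta_t,\zeta\rangle|\,(H_0-H_k)]$.

On $\Delta_m$ we have $\sum_j\ln y_j\le-m\ln m$. Together with (B.4) and the assumed point of $V_k$, this gives
$$H_0-H_k\le2\sqrt{2m}\,\|\zeta\|_\infty+\kappa m\ln(8/\varepsilon).$$
The $L_2$-norm of the right side is at most $2\gamma\sqrt{2m}(1+\ln(8/\varepsilon))$. Cauchy–Schwarz and (B.3) with $s\le2M$ finish the proof. ∎

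For the last lemma, let $p$ be prime. A *coloring with $Q$ cuts* divides $[0,n]$ into $Q+1$ consecutive intervals, possibly empty, and gives each nonempty interval a color in $\mathbb Z_p$. These configurations form the $(Q+1)$-fold join $X_Q$ of $\mathbb Z_p$, which is compact and $(Q-1)$-connected. The *rotation* $\chi+r$ adds $r$ to every color of $\chi$. The following is the topological statement behind necklace splitting (Bárány et al., 1981; Alon, 1987).

**Lemma 4.** *If $Q\ge D(p-1)$ and $F:X_Q\to\mathbb R^D$ is continuous, then some $\chi$ satisfies $F(\chi+r)=F(\chi)$ for all $r\in\mathbb Z_p$.*

*Proof.* Suppose not. Subtract the mean from the tuple $(F(\chi+r))_r$ and normalize. This defines an equivariant map from $X_Q$ to a sphere of dimension $D(p-1)-1\le Q-1$. The cyclic action on this sphere is free because $p$ is prime. Dold's theorem (1983) states that there is no equivariant map from a $k$-connected $\mathbb Z_p$-space to a free $\mathbb Z_p$-complex of dimension at most $k$. This is a contradiction. ∎

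## C Proof of Theorem 1

In this proof, $h_k=g(z_k)$ and $q_k=q(z_k)$. Let $u$ be feasible, and define
$$A_k=2\sum_jy_{k,j}\langle z_k,u-z_k\rangle_j,\qquad D_{k+1}=\sum_jy_{k,j}\|z_{k+1}-z_k\|_j^2,\qquad D_0=0.$$
Then $A_0=0$ and $A_k\le1/2$.

**Primal step.** The optimality condition for $z_{k+1}$ and $g(u)\le0$ give
$$\begin{aligned}\langle y_{k+1},h_{k+1}\rangle&\le2\sum_j\langle y_{k+1,j}z_{k+1}-y_{k,j}z_k,\ u-z_{k+1}\rangle_j\\&=A_{k+1}-A_k+\langle y_k,q_{k+1}-q_k\rangle-D_{k+1}.\end{aligned}\tag{C.1}$$
Since $h_k+e_{k+1}=h_{k+1}-(q_{k+1}-q_k)$, it follows that
$$\langle y_{k+1},h_k+e_{k+1}\rangle\le A_{k+1}-A_k-\langle y_{k+1}-y_k,q_{k+1}-q_k\rangle-D_{k+1}.\tag{C.2}$$

**Dual step.** Let $s_k=\sum_{t=0}^{k-1}(h_t+e_t)$ and $\Lambda_k=\eta^{-1}\ln\big(\frac1m\sum_je^{\eta s_{k,j}}\big)$. The update rule gives the identity
$$\Lambda_{k+1}-\Lambda_k=\langle y_{k+1},h_k+e_k\rangle-\eta^{-1}\mathrm{KL}(y_{k+1}\|y_k).$$
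Put $E_k=\Lambda_k-A_k+\langle y_k,e_k\rangle$, so that $E_0=0$. Combining the identity with (C.2),
$$E_{k+1}-E_k\le\langle y_{k+1}-y_k,\ e_k-(q_{k+1}-q_k)\rangle-D_{k+1}-\eta^{-1}\mathrm{KL}(y_{k+1}\|y_k).\tag{C.3}$$

**Cross terms.** We have $\|e_k\|_\infty\le3$ and $\|h_k\|_\infty\le2$. Hence $y_{k+1}\le e^{10\eta}y_k\le2y_k$ coordinatewise. Let $\rho_k=|y_{k+1}-y_k|_{y_k}^2$. The scalar inequality $a\ln(a/b)-a+b\ge(a-b)^2/(2\max\{a,b\})$ gives
$$\eta^{-1}\mathrm{KL}(y_{k+1}\|y_k)\ge11\rho_k.$$
By (2.1), $|q_{k+1,j}-q_{k,j}|\le2\|z_{k+1}-z_k\|_j$ and $|e_{k,j}|\le3\|z_k-z_{k-1}\|_j$. Cauchy–Schwarz then yields
$$|\langle y_{k+1}-y_k,q_{k+1}-q_k\rangle|\le\sqrt{4\rho_kD_{k+1}}\le2\rho_k+D_{k+1}/2,$$
$$|\langle y_{k+1}-y_k,e_k\rangle|\le\sqrt{18\rho_kD_k}\le9\rho_k+D_k/2 .$$

Thus (C.3) gives $E_{k+1}-E_k\le(D_k-D_{k+1})/2$. Summing, $E_K\le0$ and $\Lambda_K\le7/2$. Consequently $s_{K,j}\le44\ln m+7/2$ for every $j$. The $e_t$ telescope, so
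$$\sum_{k=1}^Kh_k=s_K+(h_K-h_{K-1})+q_{K-1}.$$
Each coordinate of the right side is at most $44\ln m+7$. Convexity of $g_j$ completes the proof. ∎

## D Proof of Theorem 2

**Domination.** We claim that $\bar y$ always dominates $V$. This holds initially. The localizer only shrinks, and every center dominates the current localizer by Lemmas 1 and 3. Mixing with a center therefore preserves the claim. In particular, Lemma 3 applies in every phase.

**Length of a phase.** A rejected iteration moves the center by more than $R/M$. By Lemma 3, $2M$ iterations without stopping would include fewer than $M$ rejections, and so more than $M$ acceptances. This is impossible within one phase. Each phase, including the last, thus uses at most $2M$ fits.

**Progress.** Consider an accepted iteration with query $y=(1-\frac1M)\bar y+\frac1Mv$, loss vector $h$, and new iterate $\bar y^+$. At most $M-1$ acceptances precede it in its phase, so
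$$y\ge(1-1/M)^Mw\ge w/4.$$
Since $\bar y^+-y=(v^+-v)/M$, we obtain $|\bar y^+-y|_y^2\le4R^2/M^4$. Also $\langle\bar y,h\rangle\ge d(\bar y)$, and $\langle v^+,h\rangle\ge\varepsilon/2$ because $v^+$ lies in the updated localizer. By (B.2) and the choice of $M$,
$$d(\bar y^+)\ge\Big(1-\frac1M\Big)d(\bar y)+\frac\varepsilon{2M}-\frac{2R^2}{\mu M^4}\ge\Big(1-\frac1M\Big)d(\bar y)+\frac\varepsilon{4M}.$$

Each acceptance therefore multiplies $\varepsilon/4-d(\bar y)$ by at most $1-1/M$. This quantity starts below $3$, and feasibility keeps it at least $\varepsilon/4$. At most $\ln(12/\varepsilon)$ phases can be completed, which proves the bound on the number of fits. Finally, the definition of $M$ gives $M=O\big((m/\mu\varepsilon)^{1/3}\ln^{4/3}(m/\mu\varepsilon)\big)$. ∎

## E Proof of Theorem 3

### E.1 The constraints

Let $b=\lfloor m/2\rfloor$. Divide $n=48b^3$ scalar examples into blocks $B_1,\dots,B_b$ of size $48b^2$. For $z\in\mathbb R^n$, let $\bar z_l$ and $\|z\|_l^2$ be the means of $z_i$ and $z_i^2$ over $B_l$. The constraints are
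$$g_l^\pm(z)=\pm\tfrac12\bar z_l+\tfrac\mu2\|z\|_l^2-2\varepsilon,\qquad l\in[b],$$
with one of them repeated if $m$ is odd.

To make the groups disjoint, give each constraint its own copy of its block, and let all models agree on copies. This uses at most $12m^3$ examples. A separable objective on the copies restricts to a separable objective on the original examples, so we work with the latter.

For an integer $T\ge1$, put
$$c=48\varepsilon T,\qquad W=64c,\qquad\sigma^2=W^2(1+\ln b)/b.$$
We will show that $T-1$ fits do not suffice whenever
$$T\le\frac b8,\qquad W\le\frac14,\qquad T\sigma^2\le\frac{\varepsilon}{64(\mu+\varepsilon)}.\tag{E.1}$$
These conditions hold if $T$ is at most a small constant times the minimum in Theorem 3. At least one fit is always needed to find a point of an unknown class, so this proves the theorem.

### E.2 Answering one fit

The adversary keeps a finite set $S$ of models and an *anchor* $x$. Answers will lie in $\operatorname{conv}S$, and the last anchor will be feasible. The following lemma updates both.

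**Lemma 5.** *Assume (E.1), and let $0\le t<T$. Suppose we are given:*

- *a set $S\subseteq[-1,1]^n$ with $|S|\le2t$;*
- *a point $x\in[-1,1]^n$ with $\|x\|_l^2\le1/16$ for all $l$;*
- *vectors $\pi_1,\dots,\pi_t\in\mathbb R^n$ and $u_1,\dots,u_t\in\mathbb R^b$.*

*For every separable convex $\Phi$, there are $\xi,a\in\mathbb R^n$, $u\in\mathbb R^b$ and a coordinate vector $\mathbf e_j\in\mathbb R^b$ with the following properties.*

(i) *The points $x+2\xi$ and $x\pm2a$ lie in $[-1,1]^n$. Both $\xi$ and $a$ are orthogonal to $\pi_1,\dots,\pi_t$.*

(ii) *$\bar\xi=0$, and $\|x+2\xi\|_l^2\le\|x\|_l^2+4\sigma^2$ for all $l$.*

(iii) *$\bar a=cu$, and $u$ is orthogonal to $u_1,\dots,u_t$. In the Euclidean norm, $|u|^2\ge1/2$ and $|u-\mathbf e_j|^2\le4T/b$.*

(iv) *For each sign $s\in\{\pm1\}$, the minimum of $\Phi$ over $\operatorname{conv}(S\cup\{x+2sa,\ x+2\xi\})$ is attained in $\operatorname{conv}(S\cup\{x+2sa,\ x+sa+\xi\})$.*

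*Proof.* Conditions (i)–(iii) define a compact set that does not depend on $\Phi$. Condition (iv) is an equality of two minima. It survives limits in which $(\xi,a)$ converges and the objectives converge uniformly on the cube. After mollifying the $\phi_i$, we may therefore assume that they are continuously differentiable.

**Step 1: scattered displacements.** Choose a prime $p$ with $2b<p<4b$. Let $\omega:\mathbb Z_p\to\mathbb R$ take each of the values $\pm W/\sqrt k$, $k\in[b]$, exactly once, and let it vanish elsewhere. Its mean is zero and its mean square is at most $\sigma^2$.

Call example $i$ *frozen* if $|x_i|>1/2$. At most a quarter of each block is frozen. For a coloring $\chi$ of $[0,n]$ with $Q=12b^2$ cuts, define
$$\xi_i(\chi)=\int_{i-1}^i\omega(\chi(\tau))\,d\tau$$
for unfrozen $i$, and $\xi_i(\chi)=0$ for frozen $i$. This depends continuously on $\chi$. Over the $p$ rotations of any coloring, $\xi_i$ has mean zero and mean square at most $\sigma^2$, the latter by Jensen's inequality.

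**Step 2: one minimizer for all rotations.** For convex coefficients $\theta=((\beta_v)_{v\in S},\lambda)$, put
$$Z(\theta,\chi)=\sum_{v\in S}\beta_vv+\lambda\big(x+\xi(\chi)\big).$$
For $\eta>0$, the function $\Phi(Z(\theta,\chi))+\eta|\theta|^2$ has a unique minimizer $\theta_\eta(\chi)$ on the simplex, and this minimizer is continuous in $\chi$. Apply Lemma 4 to the map with components
$$\theta_\eta(\chi),\quad\Phi\big(Z(\theta_\eta(\chi),\chi)\big),\quad\big(\langle\pi_k,\xi(\chi)\rangle\big)_{k\le t},\quad\bar\xi(\chi),\quad\big(\|x+2\xi(\chi)\|_l^2\big)_{l\le b}.$$
There are at most $3t+2+2b\le3b$ real components, and $3b(p-1)\le Q$.

Now let $\eta\to0$ along a subsequence on which the colorings and their common coefficient vectors converge. We obtain a coloring $\chi$ and a single vector $\theta=(\beta,\lambda)$ that minimizes $\Phi(Z(\cdot,\chi+r))$ for every $r$. The minimum value and the last three families of components are the same for all rotations.

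Each of these components equals its average over rotations. By Step 1, every rotation therefore satisfies (ii) and is orthogonal to all $\pi_k$.

Put $z^\circ=\sum_v\beta_vv+\lambda x$. The rotations have mean zero, so one of them, which we call $\xi$, has $\langle\nabla\Phi(z^\circ),\xi\rangle\ge0$. Let $z^+=z^\circ+\lambda\xi$. Monotonicity of the gradient and optimality of $\theta$ give
$$\langle\nabla\Phi(z^+),\xi\rangle\ge0,\qquad\langle\nabla\Phi(z^+),v-z^+\rangle\ge0\quad\text{for }v\in S\cup\{x+\xi\}.\tag{E.2}$$

**Step 3: the cost of scattering.** Let $I$ be the set of unfrozen examples $i$ whose interval $(i-1,i)$ contains no cut. Since $Q$ is a quarter of the block size, $I$ contains at least half of each block. For $\tau\ge0$, define
$$\psi_i(\tau)=\phi_i(z_i^\circ+\lambda\tau)+\phi_i(z_i^\circ-\lambda\tau)-2\phi_i(z_i^\circ),\qquad\Sigma=\sum_{i\in I}\sum_{k=1}^b\psi_i(W/\sqrt k).$$
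Each $\psi_i$ is convex and nondecreasing, with $\psi_i(0)=0$.

For $i\in I$, the rotations of $\xi_i$ run through the values of $\omega$. For any other $i$, the average of $\phi_i(z_i^\circ+\lambda\xi_i)$ over rotations is at least $\phi_i(z_i^\circ)$. All rotations have the same objective value, so averaging gives
$$\Phi(z^+)-\Phi(z^\circ)\ge\Sigma/p.\tag{E.3}$$

**Step 4: a cheaper concentrated displacement.** Define a linear map $\mathsf E:\mathbb R^b\to\mathbb R^n$ by
$$(\mathsf Eu)_i=c\,u_l\,\frac{|B_l|}{|I\cap B_l|}\quad\text{for }i\in I\cap B_l,\qquad(\mathsf Eu)_i=0\quad\text{for }i\notin I.$$
The block means of $\mathsf Eu$ are $cu$, and $|(\mathsf Eu)_i|\le2c|u_l|$ on $B_l$. Let $\Pi$ be the orthogonal projection onto
$$\big\{u\in\mathbb R^b:\ u\perp u_1,\dots,u_t,\quad\mathsf Eu\perp\pi_1,\dots,\pi_t,\nabla\Phi(z^\circ),\nabla\Phi(z^+)\big\}.$$
This subspace has codimension at most $2T$, so $\sum_j(1-\Pi_{jj})\le2T$. Hence at least half of the indices $j\in[b]$ satisfy
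$$1-\Pi_{jj}\le4T/b\le1/2.\tag{E.4}$$

Let $a^j=\mathsf E\Pi\mathbf e_j$. Each row of $\Pi$ has Euclidean norm at most $1$, so its $k$-th largest absolute entry is at most $1/\sqrt k$. Since $4c=W/16$ and $\psi_i(\tau/16)\le\psi_i(\tau)/16$,
$$\frac1b\sum_{j=1}^b\sum_{i\in I}\psi_i(2|a_i^j|)\le\frac1b\sum_{i\in I}\sum_{k=1}^b\psi_i(4c/\sqrt k)\le\frac\Sigma{16b}\le\frac\Sigma{4p}.$$
At least three quarters of the indices therefore satisfy
$$\sum_{i\in I}\psi_i(2|a_i^j|)\le\Sigma/p.\tag{E.5}$$

Choose $j$ satisfying (E.4) and (E.5), and set $u=\Pi\mathbf e_j$ and $a=a^j$. Property (iii) holds because $|u|^2=\Pi_{jj}$ and $|u-\mathbf e_j|^2=1-\Pi_{jj}$. The bounds in (i) hold because $\xi$ and $a$ vanish on frozen examples and have entries at most $W\le1/4$ in absolute value.

Since $a\perp\nabla\Phi(z^\circ)$, both numbers $\Phi(z^\circ\pm2\lambda a)-\Phi(z^\circ)$ are nonnegative. Their sum is the left side of (E.5). By (E.3),
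$$\Phi(z^\circ\pm2\lambda a)\le\Phi(z^+).\tag{E.6}$$

**Step 5: locating the minimum.** Fix a sign $s$. The point $x+sa+\xi$ is the midpoint of $x+2sa$ and $x+2\xi$. The larger hull in (iv) is thus the union of
$$C_1=\operatorname{conv}(S\cup\{x+2sa,\ x+sa+\xi\}),\qquad C_2=\operatorname{conv}(S\cup\{x+sa+\xi,\ x+2\xi\}).$$
By (E.2) and $a\perp\nabla\Phi(z^+)$, every generator $v$ of $C_2$ satisfies $\langle\nabla\Phi(z^+),v-z^+\rangle\ge0$. Hence $\Phi\ge\Phi(z^+)$ on $C_2$. The set $C_1$ contains $z^\circ+2\lambda sa$, whose value is at most $\Phi(z^+)$ by (E.6). This proves (iv). ∎

### E.3 Main proof of Theorem 3

Fix an algorithm that makes at most $T-1$ fits, padded to exactly $T-1$. After it outputs $\hat z$, append a $T$-th fit with objective $\sum_i(z_i-\hat z_i)^2$.

**The adversary.** Start with $S=\varnothing$ and $x=0$. For the $t$-th objective $\Phi_t$, apply Lemma 5 with the vectors $\pi_k,u_k$ from earlier rounds. Let $j_t$ be the resulting index, and set $u_t=s_tu$. Choose the sign $s_t$ so that
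$$\Big\langle u_t-s_t\mathbf e_{j_t},\ \sum_{k<t}(u_k-s_k\mathbf e_{j_k})\Big\rangle\le0.\tag{E.7}$$
Add $x+2s_ta$ and $x+s_ta+\xi$ to $S$, and then replace $x$ by $x+2\xi$. By (ii) and (E.1), the anchor always satisfies
$$\bar x=0,\qquad\|x\|_l^2\le4T\sigma^2\le1/16.$$
The lemma can therefore be applied in all $T$ rounds.

By (iv), some $z^t\in\operatorname{conv}S$ minimizes $\Phi_t$ over $\operatorname{conv}(S\cup\{x\})$ for the updated $S$ and $x$. Answer with $z^t$. Choose a subgradient $\pi_t\in\partial\Phi_t(z^t)$ such that
$$\langle\pi_t,v-z^t\rangle\ge0\quad\text{for all }v\in S\cup\{x\}.\tag{E.8}$$

**Consistency.** Every later point is obtained from the current anchor by displacements orthogonal to $\pi_t$, by (i). So (E.8) remains true in later rounds. Define $\mathcal Z=\operatorname{conv}(S\cup\{x\})$ after round $T$. Each answer $z^t$ is then an exact minimizer of $\Phi_t$ over this one class.

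**Feasibility.** The final anchor satisfies $g_l^\pm(x)\le2\mu T\sigma^2-2\varepsilon\le-\varepsilon$, by (E.1).

**Violation.** Let $y=\sum_{t\le T}u_t$. By (iii) and (E.7), the vector $\sum_t(u_t-s_t\mathbf e_{j_t})$ has squared Euclidean norm at most $4T^2/b$. Therefore
$$\sum_l|y_l|\le T+\sqrt b\cdot\frac{2T}{\sqrt b}=3T.$$
The $u_t$ are orthogonal, so $\langle y,u_t\rangle=|u_t|^2\ge1/2$. Every point of $S$ has block means $cu_t$ or $2cu_t$ for some $t$. Thus every $z\in\operatorname{conv}S$ satisfies $\langle y,\bar z\rangle\ge c/2$, and
$$\max_l|\bar z_l|\ge\frac c{6T}=8\varepsilon,\qquad\max_{l,\pm}g_l^\pm(z)\ge2\varepsilon.$$

If $\hat z\in\mathcal Z$, it is the unique minimizer of the last objective. Then $\hat z=z^T\in\operatorname{conv}S$, and it violates a constraint by at least $2\varepsilon$. If $\hat z\notin\mathcal Z$, it is not a model in the class. In either case the algorithm fails. ∎

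## F Proofs of Corollaries 1 and 2

**Proof of Corollary 1.** We first recall the center-of-gravity bound. Make each weighted fit at the centroid $y$ of $V$, and use the stopping test. The new loss vector has $\langle y,h\rangle=d(y)\le0$, so the update removes the centroid. A halfspace that excludes the centroid of a convex body contains at most a $1-1/e$ fraction of its volume (Grünbaum, 1960). By Lemma 1, the relative volume of $V$ is at least $(\varepsilon/8)^{m-1}$ until the test succeeds. Hence $O(m\ln(1/\varepsilon))$ weighted fits suffice.

Theorem 1 gives $O(\varepsilon^{-1}\ln m)$ fits. Since
$$(m/\varepsilon^2)^{1/3}\ge\min\{m,1/\varepsilon\},\tag{F.1}$$
the third term of $N_*$ matters only when $\mu\ge\varepsilon$. In that case Theorem 2 gives the required bound, because $\ln(m/\mu\varepsilon)\le2L$.

The lower bound follows from Theorem 3, (F.1), and $\mu+\varepsilon\le2\max\{\mu,\varepsilon\}$. ∎

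**Proof of Corollary 2.** (a) ABL and the center-of-gravity method use only weighted fits. For the remaining term, query the maximum-entropy point $y_t$ of $V$, as in Warmuth et al. (2006). Let $h_t$ be the resulting loss vector, and put $\delta=h_{t+1}-h_t$. Then $\langle y_{t+1},\delta\rangle\le-\varepsilon/2$.

By (B.1) and $e^{-s}\le1-s+s^2$ for $|s|\le1$, we have $\sum_jy_{t,j}e^{-\mu\delta_j/2}\le1$. The variational formula for relative entropy gives
$$\mathrm{KL}(y_{t+1}\|y_t)\ge-\tfrac\mu2\langle y_{t+1},\delta\rangle\ge\mu\varepsilon/4.$$
By the Pythagorean inequality for entropy projections, the entropy drops by at least this amount between consecutive queries. There are therefore at most $1+4\ln m/(\mu\varepsilon)$ fits.

(b) The statement about $N$ is Corollary 1. For $N_{\rm w}$, take $b=\lfloor m/2\rfloor$ scalar examples and the constraints $\pm z_l\le\varepsilon$. Suppose an algorithm uses $T$ weighted fits, with $1\le T\le b/4$. Up to constants, their objectives are linear functions $\langle\pi_t,z\rangle$.

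At round $t$, intersect $[-1,1]^b$ with the subspace orthogonal to $\pi_1,\dots,\pi_t,v_1,\dots,v_{t-1}$, and let $v_t$ be a vertex of the intersection. At least $b-2t\ge b/2$ of its coordinates are $\pm1$. Answer with the best of $v_1,\dots,v_t$.

After the last round, choose a nonzero $v\in[-1,1]^b$ orthogonal to all $\pi_t$ and $v_t$. Both classes $\operatorname{conv}\{v_1,\dots,v_T,\varepsilon v\}$ and $\operatorname{conv}\{v_1,\dots,v_T,-\varepsilon v\}$ contain a feasible model and agree with the answers. The output must lie in their intersection, which is $\operatorname{conv}\{v_1,\dots,v_T\}$. By orthogonality, each point of this set has a coordinate of magnitude at least $1/\sqrt{2T}$. An $\varepsilon$-feasible output thus requires $T\ge1/(8\varepsilon^2)$. ∎
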